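# Finite-Sum Minimization with $\tilde O(n+d)$ Gradients and No Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many component gradients are needed to minimize an average of $n$ convex functions on $\mathbb R^d$. Variance-reduced methods need about $n+\sqrt{n\kappa}$, where $\kappa$ is the condition number. Conjugate gradients and cutting planes need about $nd$, however large $\kappa$ is. We show that for quadratics, and locally for functions with Lipschitz Hessians, the product $nd$ can be replaced by the sum $n+d$.

Our first method, ROULETTE-LEARN, visits each component once and learns the regularized Hessian of the average to within a factor of two from $\tilde O(n+d)$ gradients. Its cost does not depend on $\kappa$, even logarithmically. Our second method, ROULETTE-NEWTON, uses the learned matrix to reduce the error by a constant factor per pass. With a matching lower bound for all randomized algorithms, this shows that the gradient complexity of convex quadratic finite sums is $\tilde\Theta(n+\min\{d,\sqrt{n\kappa}\})$. If the components may be nonconvex, the complexity is $\Theta(nd)$. Our third method converges globally for convex components with Lipschitz Hessians, using $\tilde O((n+d)\varepsilon^{-2/7})$ gradients.

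## 1 Introduction

Training a model usually means minimizing an average of many losses, each accessible through its gradient. The cost of doing so is well understood when the dimension is unlimited (Woodworth and Srebro, 2016). Much less is known when the dimension is moderate and the difficulty comes from conditioning. This paper concerns the second regime.

### 1.1 Finite-sum optimization

We consider
$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big].\tag{1}$$
A *query* $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$, and a *pass* means $n$ queries. Algorithms may be randomized and may query any point. We count only queries, and arithmetic is exact. All our upper bounds use the following assumption.

**Assumption 1.1.** Problem (1) has a minimizer $x^*$. Each $f_i$ is convex and twice differentiable, and $\|\nabla^2f_i(x)-\nabla^2f_i(y)\|\le M\|x-y\|$ for a known $M\ge0$.

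The case $M=0$ is that of convex quadratics. Component Hessians may have full rank. For $\lambda>0$, the regularized Hessian and the effective dimension are
$$H_\lambda(x):=\nabla^2f(x)+\lambda I,\qquad d_\lambda(x):=\operatorname{tr}\big(\nabla^2f(x)H_\lambda(x)^{-1}\big)\le d .$$
When every $f_i$ is $L$-smooth and $f$ is $\mu$-strongly convex, we write $\kappa:=L/\mu$.

### 1.2 The price of avoiding the condition number

Accelerated variance reduction solves (1) with $\tilde O(n+\sqrt{n\kappa})$ queries (Allen-Zhu, 2017; Lan et al., 2019). For large $\kappa$ it is cheaper to ignore the sum and run a cutting-plane method, or conjugate gradients if $f$ is quadratic. This takes about $d$ passes, or $nd$ queries.

Each factor is necessary on its own. We must look at a constant fraction of the components, and even one ill-conditioned quadratic needs $\Omega(d)$ gradients (Braverman et al., 2020). This leaves a basic question:

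> *If the cost may not grow with the condition number, must we pay for the product of $n$ and $d$, or only for their sum?*

Dong et al. (2022) improve on $nd$ when each component involves few coordinates, and note that their bound returns to $nd$ otherwise. To our knowledge, the question was open even for quadratics.

### 1.3 Can a learned Hessian help?

Our starting point is NEWTON-LEARN, which Islamov, Qian and Richtárik (2021) designed to save communication in distributed training of generalized linear models. Their method keeps the gradient exact and *learns* the Hessian. Each worker contributes a few rank-one corrections at a time, obtained by compressing the difference between its true curvature and the current estimate. The resulting local rate is independent of the condition number.

Their workers know their own Hessians, and the data supply the rank-one terms. Neither is true of a gradient oracle. Nevertheless, one query can produce one rank-one correction. The difficulty is that the components contain up to $nd$ such terms, and we can afford only $\tilde O(n+d)$ of them.

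### 1.4 Summary of contributions

- **Learning the Hessian.** ROULETTE-LEARN returns $B$ with $\frac12H_\lambda(x)\preceq B\preceq2H_\lambda(x)$ from $\tilde O(n+d_\lambda(x))$ queries. It stores $O(d^2)$ real numbers.
- **A local rate free of the condition number.** ROULETTE-NEWTON needs $\tilde O(n+d)+O(n\log\frac1\varepsilon)$ queries. For quadratics this holds from any starting point.
- **Matching lower bounds.** Every randomized algorithm needs $\Omega(n+\min\{d,\sqrt{n\kappa}\})$ queries for convex quadratic components. It needs $\Omega(nd)$ if only their average is convex.
- **A global rate.** For $n\ge d$, gradients alone attain the $\varepsilon^{-2/7}$ rate of accelerated second order methods, counted in passes and up to logarithms.

**Table 1.** Results of this paper. Here $R\ge\|x^0-x^*\|$.

| Setting | Queries | Result |
|---|---|---|
| Hessian to a factor of two | $\tilde O(n+d_\lambda)$ | Theorem 3.3 |
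| Strongly convex, local | $\tilde O(n+d)+O(n\log\frac1\varepsilon)$ | Theorem 4.1 |
| Convex quadratic components | $\tilde\Theta(n+\min\{d,\sqrt{n\kappa}\})$ | Corollary 4.3 |
| Arbitrary quadratic components | $\Theta(nd)$ | Theorem 4.4 |
| Convex, global | $\tilde O\big((n+d)\lceil(MR^3/\varepsilon)^{2/7}\rceil\big)$ | Theorem 5.1 |

### 1.5 Related work

**Table 2.** Queries for convex quadratic components, omitting logarithms.

| Method | Queries | For $n=d$ and large $\kappa$ |
|---|---|---|
| Accelerated variance reduction | $n+\sqrt{n\kappa}$ | $\sqrt{d\kappa}$ |
| Conjugate gradients, cutting planes | $nd$ | $d^2$ |
| Nyström preconditioning (Frangella et al., 2023) | $nd_\mu$ | $d^2$ |
| **ROULETTE-NEWTON** | $n+d_\mu$ | $d$ |

**Quasi-Newton methods.** Incremental quasi-Newton methods (Mokhtari et al., 2018; Liu et al., 2024) have local superlinear rates, which can be free of $\kappa$. They rely on an accurate matrix for every component, and forming all of these takes order $nd$ queries. For batch methods, see Mokhtari and Patitucci (2026). They also discuss a lazy-Hessian bound of $\tilde O(d+d^{1/7}(MR^3/\varepsilon)^{2/7})$ full gradients, where a Hessian counts as $d$ gradients. For $n\ge d$, Theorem 5.1 removes both powers of $d$ from this number of passes.

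**Matrix approximation.** The closest result in spirit is that of Ghadiri et al. (2024). They solve distributed least squares by communicating $\tilde O(n+d)$ vectors, but their machines hold the rows of the data matrix.

We combine several known tools:

- randomized range finding (Halko et al., 2011);
- online row sampling (Cohen et al., 2016);
- the exchangeability bound for leverage scores (Cohen et al., 2015);
- unbiased random truncation, or Russian roulette (Rhee and Glynn, 2015).

The new ingredient is a truncated quasi-Newton estimator. Its expected cost is proportional to the leverage of a component, although neither that leverage nor a factorization of the component is known.

**Lower bounds.** The randomized lower bound of Woodworth and Srebro (2016) uses non-quadratic functions in a dimension much larger than the bound itself. Arjevani and Shamir (2016) remove the restriction on dimension for oblivious algorithms, a class that excludes ours. Our lower bounds use the Wishart construction of Braverman et al. (2020), with a short martingale argument that allows it to be summed over components.

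## 2 Three Steps Towards a Method with $n+d$ Queries

We first reduce optimization to matrix approximation. We then examine two natural ways to approximate the matrix, both of which are too expensive.

### 2.1 One matrix is enough

Let $\lambda>0$ and $0\le\sigma\le\lambda$, and suppose that $g(x):=f(x)+\frac\sigma2\|x-y\|^2$ is $\lambda$-strongly convex. Fix a center $c$. Let $\mathcal B$ be the closed ball around $c$ of radius $r:=\lambda/(2M)$, with $\mathcal B=\mathbb R^d$ if $M=0$. Starting from $x^0=c$, iterate
$$x^{k+1}=\arg\min_{x\in\mathcal B}\Big\{\langle\nabla g(x^k),x-x^k\rangle+\tfrac32\|x-x^k\|_B^2\Big\},\tag{2}$$
where $\|v\|_B^2:=v^\top Bv$. Each step costs one pass. As in NEWTON-STAR of Islamov et al. (2021), the matrix stays fixed.

**Lemma 2.1.** Let $\frac12H_\lambda(c)\preceq B\preceq2H_\lambda(c)$, and let $z$ minimize $g$ on $\mathcal B$. Then
$$g(x^k)-g(z)\le(23/24)^k\,(g(c)-g(z)).$$

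*Proof.* Since $\nabla^2g(c)\succeq\lambda I$, we have $\nabla^2g(c)\preceq H_\lambda(c)\preceq2\nabla^2g(c)$. On $\mathcal B$, the Hessian of $g$ differs from $\nabla^2g(c)$ by at most $\lambda/2$ in norm. Hence $\frac18B\preceq\nabla^2g\preceq3B$ on $\mathcal B$.

Use the upper bound, and compare $x^{k+1}$ with $x^k+(z-x^k)/24$ in (2). This gives
$$g(x^{k+1})\le g(x^k)+\tfrac1{24}\Big(\langle\nabla g(x^k),z-x^k\rangle+\tfrac1{16}\|z-x^k\|_B^2\Big).$$
By the lower bound, the expression in parentheses is at most $g(z)-g(x^k)$. ∎

### 2.2 Learning every component

A difference of gradients gives, up to a small error, the product of a component Hessian $A$ with a vector. From these products we can learn $A$ by the symmetric rank-one update
$$N_0=0,\qquad N_k=N_{k-1}+\frac{(A-N_{k-1})u_ku_k^\top(A-N_{k-1})}{u_k^\top(A-N_{k-1})u_k}.\tag{3}$$
This has the form of the NEWTON-LEARN rule: the estimate moves by a compressed version of its error.

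For $A\succeq0$ and a matrix $U$, define the residual $S(A,U)\succeq0$ by
$$v^\top S(A,U)v:=\min_w\,(v-Uw)^\top A(v-Uw).\tag{4}$$
If $A\succ0$ and $U_k=[u_1,\dots,u_k]$ has independent columns, then (3) yields the Nyström approximation
$$N_k=AU_k(U_k^\top AU_k)^{-1}U_k^\top A=A-S(A,U_k).$$
It is immediate from (4) that $S$ is monotone and positively homogeneous in $A$, and that
$$S(A,[U,V])=S(S(A,U),V)\preceq S(A,U).\tag{5}$$

Learning each component separately is wasteful. If all of them equal the identity, then $k$ updates per component recover only a fraction $k/d$ of the trace. This route therefore costs order $nd$ queries.

### 2.3 Learning a sample of the components

A sum of positive semidefinite matrices can be approximated by $O(d)$ reweighted terms (de Carli Silva et al., 2016). Even if we were told which terms to keep, reading them in full would cost order $d^2$ queries.

However, many terms are needed only when the terms have low rank. If the components are random projections of rank $k$, then about $d/k$ of them approximate the sum, and each can be learned from $k$ products. The cost is about $d$ for every $k$.

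A general component mixes all these scales. This suggests starting (3) on every component, continuing it on fewer and fewer of them, and giving the survivors more weight.

## 3 ROULETTE-LEARN: Learning the Hessian in One Sweep

Fix $x\in\mathbb R^d$, $\lambda>0$ and $\delta\in(0,1)$. Put
$$\nu:=\frac\lambda{2d},\qquad A_i:=\frac{\nabla^2f_i(x)+\nu I}{n}\succ0,\qquad B_0:=(\lambda-\nu)I,$$
so that $H_\lambda(x)=B_0+\sum_iA_i$. The parameters of the method are
$$\ell:=\lceil\ln(5nd^2/\delta)\rceil,\qquad b:=32\ell,\qquad J:=\min\{j\ge1:2^jb\ge d\},\qquad\omega:=21000J\ell .$$
We group the updates (3) into $J$ levels. Level $j$ ends after $k_j:=\min\{2^jb,d\}$ updates, and $k_0:=0$. We make no attempt to optimize constants.

### 3.1 Hessian products from gradients

Finite differences are inexact when $M>0$. The next lemma turns them into exact products with a nearby matrix.

**Lemma 3.1.** For every $i$ and every invertible $U=[u_1,\dots,u_d]$, there is a symmetric matrix $\tilde A$ with
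$$A_i\preceq\tilde A\preceq\tfrac32A_i$$
such that, after one initial query, the products $\tilde Au_1,\tilde Au_2,\dots$ can be computed in order at one query each.

### 3.2 Deciding when to stop

Let $B\succ0$ be the matrix learned so far. Draw a $d\times d$ matrix $G$ with independent standard Gaussian entries, and set $U=B^{-1/2}G$. For the matrix $\tilde A$ of Lemma 3.1, write
$$S_k:=S(\tilde A,U_k),\qquad N_k:=\tilde A-S_k,\qquad D_j:=N_{k_j}-N_{k_{j-1}}\succeq0 .$$
Since $N_0=0$ and $N_d=\tilde A$, we have $\sum_{j=1}^JD_j=\tilde A$.

At the end of level $j<J$, the second half of the directions tests what the first half missed. With $k=k_j/2$, define
$$e_j:=\frac1{k^2}\sum_{l=k+1}^{2k}u_l^\top S_ku_l,\qquad p_1:=1,\qquad p_{j+1}:=\min\{p_j,\ \omega e_j\}.\tag{6}$$
Both $D_j$ and $e_j$ are computable from the first $k_j$ products, and $e_j>0$ almost surely. Finally, draw $\xi$ uniformly from $(0,1)$ and set
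$$\boxed{\ \hat A:=\sum_{j:\ \xi\le p_j}\frac{D_j}{p_j}\ }\tag{7}$$
The probabilities $p_j$ do not increase, so we stop querying at the first level with $\xi>p_j$.

### 3.3 The algorithm

> **Algorithm 1: ROULETTE-LEARN$(x,\lambda,\delta)$**
>
> 1. Draw a uniformly random permutation $\pi$ of $\{1,\dots,n\}$.
> 2. For $t=1,\dots,n$:
>    - Draw fresh $G_t$ and $\xi_t$.
>    - Compute $\hat A_t$ by (6)–(7) for component $\pi(t)$, with $B=B_{t-1}$.
>    - Set $B_t=B_{t-1}+\hat A_t$.
> 3. Return $B_n$.

### 3.4 Theory

The estimator (7) is unbiased, and its reweighted terms are small relative to $B$. It is also cheap unless the component adds substantially to $B$.

**Lemma 3.2 (One component).** Fix $i$ and $B\succ0$.

1. $\mathbb E[\hat A\mid G]=\tilde A$.
2. With probability at least $1-3Je^{-\ell}$ over $G$, every level with $p_j<1$ satisfies $D_j/p_j\preceq(780/\omega)B$.
3. The expected number of queries is at most $1+2b+9\omega J\operatorname{tr}\big(A_i(B+A_i)^{-1}\big)$.

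Each direction contributes at most one to the trace in part 3, however large its curvature. This is why no condition number appears in our main theorem.

**Theorem 3.3 (Learning the Hessian).** Let Assumption 1.1 hold. With probability at least $1-\delta$, Algorithm 1 returns $B_n$ with
$$\tfrac12H_\lambda(x)\preceq B_n\preceq2H_\lambda(x).$$
Its expected number of queries is $O\big(n\ell+(1+d_\lambda(x))\ell^4\big)$, where $\ell=\lceil\ln(5nd^2/\delta)\rceil$.

## 4 ROULETTE-NEWTON: Local Convergence and Optimality

### 4.1 Local convergence

Suppose that $f$ is $\mu$-strongly convex. ROULETTE-NEWTON calls Algorithm 1 once, at $x^0$ with $\lambda=\mu$. It then runs (2) with $g=f$ and $c=x^0$.

**Theorem 4.1 (Convergence of ROULETTE-NEWTON).** Let Assumption 1.1 hold, let $f$ be $\mu$-strongly convex, and let $2M\|x^0-x^*\|\le\mu$. With probability at least $1-\delta$,
$$f(x^k)-f(x^*)\le(23/24)^k\big(f(x^0)-f(x^*)\big)\quad\text{for all }k.$$
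Reducing the initial error by a factor $\varepsilon$ takes $O(n\ell+d\ell^4+n\log\frac1\varepsilon)$ queries in expectation.

*Proof.* The ball $\mathcal B$ contains $x^*$. Apply Theorem 3.3 and Lemma 2.1. ∎

For quadratics the condition on $x^0$ is vacuous. Any positive lower bound on the strong convexity constant can then serve as $\mu$, with the same query bound. For the ridge objective $f+\frac\lambda2\|\cdot\|^2$, taking $\sigma=\lambda$ in Lemma 2.1 replaces $d\ell^4$ by $(1+d_\lambda(x^0))\ell^4$.

### 4.2 The complexity of quadratic finite sums

Consider convex quadratic components with given constants $L$ and $\mu$, where $L/\mu\le\kappa$, and let $x^0=0$. Define $Q(n,d,\kappa,\varepsilon)$ as the least worst-case number of queries with which a randomized algorithm finds, with probability at least $2/3$, a point $\hat x$ satisfying
$$f(\hat x)-f(x^*)\le\varepsilon\big(f(0)-f(x^*)\big).\tag{8}$$

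**Theorem 4.2 (Lower bound).** For all $n,d,\kappa\ge1$,
$$Q(n,d,\kappa,\tfrac12)=\Omega\big(n+\min\{d,\sqrt{n\kappa}\}\big).$$

**Corollary 4.3.** For $\varepsilon\in(0,\frac12]$, up to a factor $O(\log^4(2nd/\varepsilon))$,
$$Q(n,d,\kappa,\varepsilon)\asymp n+\min\{d,\sqrt{n\kappa}\}.$$

*Proof.* The lower bound is Theorem 4.2. If $d\le\sqrt{n\kappa}$, use Theorem 4.1 with $\delta=1/6$, and stop at six times the bound on the expected cost.

Otherwise $\kappa\le d^2$. For convex $L$-smooth components with a $\mu$-strongly convex average, the method of Lan et al. (2019) attains (8) in expectation with $O((n+\sqrt{n\kappa})\log(n\kappa/\varepsilon))$ queries. Run it with accuracy $\varepsilon/3$ and apply Markov's inequality. ∎

### 4.3 Convexity of the components is necessary

**Theorem 4.4.** Let $d\ge1200$. Suppose the $f_i$ are arbitrary quadratics, and $\nabla^2f$ is positive definite with condition number at most $21d^2$. Achieving (8) with $\varepsilon=\frac12$ and probability $2/3$ requires $\Omega(nd)$ queries.

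This is tight, since $n(d+1)$ queries reveal all the components.

## 5 ACCELERATED-ROULETTE-NEWTON: Global Convergence

We now drop strong convexity and the condition on $x^0$. Let $M>0$ and $R\ge\|x^0-x^*\|$.

### 5.1 The algorithm

The outer loop is the accelerated proximal scheme of Monteiro and Svaiter (2013), with a schedule fixed in advance as in Kovalev and Gasnikov (2022). The inner loop minimizes over balls on which the Hessian is stable, as in Carmon et al. (2020). Our contribution here is the cost of each ball.

Set
$$T:=\Big\lceil\Big(\frac{MR^3}{\varepsilon}\Big)^{2/7}\Big\rceil,\qquad\theta:=\frac R{10^6T^2},\qquad\delta:=\frac1{2\cdot10^7\,T},$$
$$w_k:=\frac{k^{7/2}}{MR},\qquad a_k:=w_k-w_{k-1},\qquad\lambda_k:=\frac{w_k}{a_k^2},\qquad r_k:=\frac{\lambda_k}{2M}.$$

> **Algorithm 2: ACCELERATED-ROULETTE-NEWTON**
>
> Set $v^0=x^0$. For $k=1,\dots,T$:
>
> 1. Set $y^k=(w_{k-1}x^{k-1}+a_kv^{k-1})/w_k$, $\ g=f+\frac{\lambda_k}2\|\cdot-y^k\|^2$, and $c=y^k$.
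> 2. Compute $B=$ ROULETTE-LEARN$(c,\lambda_k,\delta)$.
> 3. Run $\lceil24\ln(1+\|\nabla g(c)\|/(M\theta^2))\rceil$ steps of (2) on the ball of radius $r_k$ around $c$. Call the result $x$.
> 4. If $\|x-c\|>r_k/2$, set $c=x$ and return to step 2.
> 5. Set $x^k=x$ and $v^k=v^{k-1}+a_k\lambda_k(x^k-y^k)$.

### 5.2 Theory

**Theorem 5.1 (Global convergence).** Let Assumption 1.1 hold. With probability at least $9/10$, Algorithm 2 returns $x^T$ with $f(x^T)-f(x^*)\le\varepsilon$ after
$$O\Big(T\Big[n\ell+d\ell^4+n\log\Big(2+\frac{\|\nabla^2f(x^*)\|}{MR}\Big)\Big]\Big)$$
queries, where $\ell=O(\log(2ndT))$.

## 6 Limitations

Our results concern query complexity in exact arithmetic. A direct implementation of Algorithm 1 spends $O(d^3)$ operations per component, and we report no experiments. The bounds for quadratics match only up to logarithmic factors. We do not claim that Theorem 5.1 is optimal for finite sums, and we prove no upper bounds for nonsmooth components.

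# Appendix

## A Proofs for ROULETTE-LEARN (Section 3)

### A.1 Standard facts

A Gaussian matrix has independent $N(0,1)$ entries. Facts (F1)–(F3) can be found in Section 10 and the appendix of Halko et al. (2011).

**(F1)** Let $\Omega$ be an $r\times k$ Gaussian matrix with $r\le k$. Each of the bounds $\sigma_{\min}(\Omega)\ge\sqrt k-\sqrt r-s$ and $\|\Omega\|\le\sqrt k+\sqrt r+s$ fails with probability at most $e^{-s^2/2}$.

**(F2)** If also $k\ge r+2$, then $\mathbb E\operatorname{tr}(\Omega\Omega^\top)^{-1}=r/(k-r-1)$.

**(F3)** For a fixed matrix $C$ and a Gaussian $\Omega$ with $k$ columns, the bound $\|C\Omega\|\le\|C\|_F+\|C\|(\sqrt k+s)$ fails with probability at most $e^{-s^2/2}$.

**(F4)** (Laurent and Massart, 2000.) Let $Z=\sum_l\alpha_lz_l^2$, with $\alpha_l\ge0$ and independent standard Gaussians $z_l$. Then $\Pr(Z<\mathbb EZ-2\|\alpha\|_2\sqrt s)\le e^{-s}$.

**(F5)** (Tropp, 2011.) Let $X_t$ be symmetric $d\times d$ martingale differences. Suppose that almost surely $\|X_t\|\le\rho$ and $\sum_t\mathbb E[X_t^2\mid\text{past}]\preceq vI$. Then
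$$\Pr\Big(\Big\|\sum_tX_t\Big\|\ge s\Big)\le2d\exp\Big(-\frac{s^2}{2v+2\rho s/3}\Big).$$

### A.2 A lemma on residuals

The proof of the next lemma follows Halko et al. (2011).

**Lemma A.1.** Let $\Sigma\succeq0$ have eigenvalues $m_1\ge\dots\ge m_d$. Let $\Omega$ be a $d\times k$ Gaussian matrix, where $k\le d$ is a positive multiple of 4. Then
$$\mathbb E\operatorname{tr}S(\Sigma,\Omega)\le\tfrac32\sum_{l>k/4}m_l .\tag{9}$$
Moreover, with probability at least $1-3e^{-k/32}$,
$$\|S(\Sigma,\Omega)\|\le\frac{520}{k^2}\operatorname{tr}(\Omega^\top\Sigma\Omega).\tag{10}$$

*Proof.* Put $r=k/4$. By rotation invariance, take $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$, where $\Sigma_1$ holds the $r$ largest eigenvalues. Split the rows of $\Omega$ into $\Omega_1,\Omega_2$ accordingly.

For $v=(v_1,v_2)$, choose $w=\Omega_1^+v_1$ in (4). Then $v-\Omega w=(0,\ v_2-\Omega_2\Omega_1^+v_1)$. Hence
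$$S(\Sigma,\Omega)\preceq F^\top F,\qquad F:=\Sigma_2^{1/2}\,[-\Omega_2\Omega_1^+,\ I].$$
By independence of $\Omega_1,\Omega_2$ and (F2),
$$\mathbb E\|F\|_F^2=\Big(1+\frac r{3r-1}\Big)\operatorname{tr}\Sigma_2\le\tfrac32\operatorname{tr}\Sigma_2 .$$
This proves (9).

Let $\tau=\operatorname{tr}\Sigma$, so that $\|\Sigma_2\|\le4\tau/k$. Apply (F1) with $s=\sqrt k/4$, (F3) with $s=\sqrt k/2$, and (F4) with $s=k/16$ and $\|\alpha\|_2\le\sqrt k\,\tau$. With probability at least $1-3e^{-k/32}$,
$$\|\Omega_1^+\|^2\le16/k,\qquad\|\Sigma_2^{1/2}\Omega_2\|^2\le16\tau,\qquad\operatorname{tr}(\Omega^\top\Sigma\Omega)\ge k\tau/2 .$$
The first two bounds give $\|F\|^2\le4\tau/k+256\tau/k=260\tau/k$. The third then gives (10). ∎

### A.3 Proof of Lemma 3.1

Let $h=\nu/(2dM\|U\|^3\|U^{-1}\|^2)$, or $h=1$ if $M=0$. Define
$$y_l:=\frac1n\Big(\frac{\nabla f_i(x+hu_l)-\nabla f_i(x)}h+\nu u_l\Big).$$
By Assumption 1.1, $\|y_l-A_iu_l\|\le Mh\|U\|^2/(2n)$.

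Let $C$ be the symmetric matrix with $C_{jl}=C_{lj}=u_j^\top y_l$ for $j\ge l$. Every entry of $C-U^\top A_iU$ has absolute value at most $Mh\|U\|^3/(2n)$. Therefore
$$\|U^{-\top}CU^{-1}-A_i\|\le\frac{dMh\|U\|^3\|U^{-1}\|^2}{2n}\le\frac\nu{4n}.$$
Set $\tilde A:=U^{-\top}CU^{-1}+\frac\nu{4n}I$. Since $A_i\succeq\frac\nu nI$,
$$A_i\preceq\tilde A\preceq A_i+\tfrac\nu{2n}I\preceq\tfrac32A_i .$$
Finally, $\tilde Au_l$ is determined by $U$ and the $l$-th column of $C$. That column involves only $U$ and $y_1,\dots,y_l$. ∎

### A.4 Proof of Lemma 3.2

Given $G$, the matrix $\tilde A$ and all $D_j,p_j$ are fixed, whether or not the algorithm computes them. Since $\Pr(\xi\le p_j\mid G)=p_j>0$, part 1 follows.

Let $\Sigma=B^{-1/2}A_iB^{-1/2}$, and let $G_k$ consist of the first $k$ columns of $G$. A change of variables in (4), followed by monotonicity and Lemma 3.1, gives
$$S(\Sigma,G_k)\preceq B^{-1/2}S_kB^{-1/2}\preceq\tfrac32S(\Sigma,G_k).\tag{11}$$
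The matrix $\Sigma$ does not depend on $G$, although $\tilde A$ may.

Fix $j<J$ and let $k=k_j/2$. This is a multiple of 4, and $k\ge32\ell$. Write $G_{2k}=[G_k,\Omega]$ and $\Sigma'=S(\Sigma,G_k)$. By (6) and (11),
$$k^{-2}\operatorname{tr}(\Omega^\top\Sigma'\Omega)\le e_j\le\tfrac32k^{-2}\operatorname{tr}(\Omega^\top\Sigma'\Omega).\tag{12}$$

*Part 2.* Condition on $G_k$ and apply (10) to $\Sigma'$. By (5), (11) and (12), with probability at least $1-3e^{-\ell}$,
$$\|B^{-1/2}S_{k_j}B^{-1/2}\|\le\tfrac32\|S(\Sigma',\Omega)\|\le780\,e_j .$$
By a union bound, this holds for all $j<J$ with probability at least $1-3Je^{-\ell}$. If $p_j<1$, then $p_j=\omega e_m$ for some $m<j$. Hence
$$D_j\preceq S_{k_{j-1}}\preceq S_{k_m}\preceq780\,e_mB=\frac{780}{\omega}\,p_jB .$$

*Part 3.* Let $m_l$ be the eigenvalues of $\Sigma$, and put
$$\tau:=\operatorname{tr}\big(A_i(B+A_i)^{-1}\big)=\sum_l\frac{m_l}{1+m_l}.$$
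At most $2\tau$ eigenvalues exceed 1, and the others sum to at most $2\tau$.

The initial query and level 1 cost at most $1+2b$. Level $j+1$ has expected cost at most $2k\,\mathbb Ep_{j+1}$, where $k=k_j/2$.

- If $k<8\tau$, this is at most $16\tau\le9\omega\tau$.
- If $k\ge8\tau$, then (9) gives $\mathbb E\operatorname{tr}\Sigma'\le3\tau$. By (12), $\mathbb Ee_j\le9\tau/(2k)$, so the expected cost is again at most $9\omega\tau$.

Summing over the levels proves part 3. ∎

### A.5 Proof of Theorem 3.3

Let $H_t:=B_0+\sum_{s\le t}A_{\pi(s)}$, so that $H_n=H_\lambda(x)$. Let $\mathcal E_t$ be the event in part 2 of Lemma 3.2 at step $t$. Since $G_t$ is independent of $\pi$ and $B_{t-1}$, all these events hold with probability at least $1-3nJe^{-\ell}$.

*Accuracy.* Let $\mathcal F_t$ be generated by $\pi$, all of $G_1,\dots,G_n$, and $\xi_1,\dots,\xi_t$. Let $I_t$ be the indicator that $\mathcal E_t$ holds and $B_{t-1}\preceq2H_{t-1}$. Both $I_t$ and $\tilde A_t$ are $\mathcal F_{t-1}$-measurable. Thus
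$$X_t:=I_t(\hat A_t-\tilde A_t)$$
is a martingale difference sequence.

Levels with $p_j=1$ cancel in $X_t$. So $X_t=Z_t-\mathbb E[Z_t\mid\mathcal F_{t-1}]$, where
$$Z_t:=I_t\sum_{j:\ \xi_t\le p_j<1}\frac{D_j}{p_j}.$$
Put $\rho:=1560J/\omega\le3/(40\ell)$. For $t\le q\le n$,
$$0\preceq Z_t\preceq\rho H_q,\qquad\mathbb E[Z_t\mid\mathcal F_{t-1}]\preceq\tilde A_t\preceq\tfrac32A_{\pi(t)} .$$

Fix $q$, and write $\bar Y:=H_q^{-1/2}YH_q^{-1/2}$. For $t\le q$ we have $\|\bar X_t\|\le\rho$, and
$$\sum_{t\le q}\mathbb E[\bar X_t^2\mid\mathcal F_{t-1}]\preceq\sum_{t\le q}\mathbb E[\bar Z_t^2\mid\mathcal F_{t-1}]\preceq\tfrac32\rho\sum_{t\le q}\bar A_{\pi(t)}\preceq\tfrac32\rho I .$$
Apply (F5) with $s=\frac12$. Except with probability $2d\,e^{-3/(40\rho)}\le2de^{-\ell}$,
$$-\tfrac12H_q\preceq\sum_{t\le q}X_t\preceq\tfrac12H_q .\tag{13}$$
Consequently, all $\mathcal E_t$ hold and (13) holds for every $q$, except with probability $5nde^{-\ell}\le\delta/d$.

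On this event we prove $\frac12H_q\preceq B_q\preceq2H_q$ by induction. It holds for $q=0$. If it holds before step $q$, then $I_t=1$ for all $t\le q$, and
$$B_q=\Big(B_0+\sum_{t\le q}\tilde A_t\Big)+\sum_{t\le q}X_t .$$
The matrix in parentheses lies between $H_q$ and $\frac32H_q$. Together with (13), this completes the induction.

*Cost.* If $B_{t-1}\succeq\frac12H_{t-1}$, then $B_{t-1}+A_{\pi(t)}\succeq\frac12H_t$. The trace in part 3 of Lemma 3.2 is then at most $2\operatorname{tr}(A_{\pi(t)}H_t^{-1})$.

Given the set $\{\pi(1),\dots,\pi(t)\}$, the matrix $H_t$ is fixed and $\pi(t)$ is uniform on that set. Using $H_t\preceq H_n$,
$$\mathbb E\operatorname{tr}(A_{\pi(t)}H_t^{-1})=\frac{d-\mathbb E\operatorname{tr}(B_0H_t^{-1})}t\le\frac{d-\operatorname{tr}(B_0H_n^{-1})}t=\frac{d_\lambda(x)+\nu\operatorname{tr}H_n^{-1}}t\le\frac{d_\lambda(x)+1}t .$$

The condition $B_{t-1}\succeq\frac12H_{t-1}$ fails with probability at most $\delta/d$. A step never costs more than $d+1$ queries, so failures add at most 2 to its expected cost. The expected total is therefore at most
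$$n(3+2b)+18\,\omega J\,(d_\lambda(x)+1)(1+\ln n)=O\big(n\ell+(1+d_\lambda(x))\ell^4\big).\qquad∎$$

## B Proofs of the Lower Bounds (Section 4)

Let $W=XX^\top$, where $X$ is a $k\times(k+1)$ Gaussian matrix and $k\ge2$. Write $\mathbf e$ for the first coordinate vector, and define
$$q_W(x):=2\mathbf e^\top x-x^\top Wx .$$

### B.1 Two lemmas

**Lemma B.1.** Suppose an algorithm, whose randomness is independent of $W$, adaptively requests at most $t\le k/2$ products $Wv$. Let $\gamma_t\ge0$ be the maximum of $q_W$ over the span of its queries. Then $\mathbb E\gamma_t\le2t/k$.

*Proof.* We may fix the randomness and assume that there are exactly $t$ queries, which are orthonormal. Let $V_j$ hold the first $j$ of them.

We use the classical decomposition of a standard Wishart matrix of dimension $p$ with $p+1$ degrees of freedom. In any fixed orthonormal basis, it equals
$$\begin{pmatrix}s&\sqrt s\,z^\top\\ \sqrt s\,z&W'+zz^\top\end{pmatrix}.$$
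Here $s\sim\chi^2_{p+1}$, $z\sim N(0,I_{p-1})$, and $W'$ is standard Wishart of dimension $p-1$ with $p$ degrees of freedom. The three are independent.

As in Braverman et al. (2020), we claim that, given the first $j$ answers, $W_j:=S(W,V_j)$ is such a matrix on $V_j^\perp$, with $p=k-j$. Indeed, the answers determine $W-W_j$. The next query $v\perp V_j$ therefore reveals exactly $W_jv=sv+\sqrt s\,z$, and it leaves the independent residual $W_{j+1}=W'$. The claim follows by induction.

Let $x_j$ maximize $q_W$ on the span of $V_j$, with value $\gamma_j$. The vector $\zeta_j:=\mathbf e-Wx_j$ is determined by the answers and is orthogonal to $V_j$. Let $\tilde v$ be $v$ minus its $W$-orthogonal projection on that span. Then $W\tilde v=W_jv$ and $\tilde v^\top W\tilde v=s$.

With $\alpha:=v^\top\zeta_j$, it follows that $x_{j+1}=x_j+(\alpha/s)\tilde v$. Hence
$$\gamma_{j+1}=\gamma_j+\frac{\alpha^2}s,\qquad\zeta_{j+1}=(\zeta_j-\alpha v)-\frac{\alpha}{\sqrt s}\,z .$$
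Since $\mathbb E[1/s]=1/(p-1)$ and $\mathbb E\|z\|^2=p-1$, the sequence $\|\zeta_j\|^2$ is a martingale starting at 1. As $\alpha^2\le\|\zeta_j\|^2$,
$$\mathbb E\gamma_t\le\sum_{j=0}^{t-1}\frac1{k-j-1}\le\frac{2t}k .\qquad∎$$

Put $\bar W:=W+I/k$ and $\operatorname{opt}(W):=\max_xq_{\bar W}(x)=\mathbf e^\top\bar W^{-1}\mathbf e$.

**Lemma B.2.** The event $\mathcal G:=\{\|W\|\le20k\text{ and }\frac1{24}\le\operatorname{opt}(W)\le4\}$ has probability at least $\frac12$.

*Proof.* By (F1) with $s=2$, the norm bound fails with probability at most $e^{-2}$.

Let $x_1^\top$ be the first row of $X$, and let $X_2$ hold the other rows. Put $y:=(1,\,-(X_2X_2^\top)^{-1}X_2x_1)$. Then $y^\top Wy=1/(\mathbf e^\top W^{-1}\mathbf e)$ is the squared distance from $x_1$ to the row space of $X_2$, so it has law $\chi^2_2$. Also $\mathbb E\|y\|^2=k$ by (F2).

Maximizing along $y$ gives $\operatorname{opt}(W)\ge1/(y^\top\bar Wy)$, and $\mathbb E[y^\top\bar Wy]=3$. By Markov's inequality, the lower bound fails with probability at most $\frac18$.

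Finally, $\operatorname{opt}(W)\le1/(y^\top Wy)$. So the upper bound fails with probability at most $\Pr(\chi_2^2<\frac14)\le\frac18$. The three failure probabilities sum to less than $\frac12$. ∎

From now on, $k\ge1200$ and $t:=\lfloor k/1200\rfloor$. The two lemmas give
$$\mathbb E[\gamma_t\mid\mathcal G]\le4t/k\le1/300 .\tag{14}$$

### B.2 Proof of Theorem 4.2

Suppose that an algorithm always makes at most $Q$ queries.

*The term $n$.* Choose an index $i^*$ and a sign $\varsigma$ uniformly, and let
$$f_i(x)=\tfrac12\|x\|^2-\varsigma\,\mathbf 1\{i=i^*\}\,\mathbf e^\top x .$$
This instance has $\kappa=1$. Condition (8) forces $\mathbf e^\top\hat x$ to have sign $\varsigma$. Until $i^*$ is queried, the answers depend on neither $i^*$ nor $\varsigma$. The success probability is thus at most $\frac12+Q/n$, which gives $Q\ge n/6$.

*The second term.* Let
$$k:=\big\lfloor\min\{d/n,\ \sqrt{\kappa/(21n)}\}\big\rfloor .$$
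If $k<1200$, then $\min\{d,\sqrt{n\kappa}\}=O(n)$ and we are done.

Otherwise, split $x$ into blocks $x_{(1)},\dots,x_{(n)}\in\mathbb R^k$ and a remainder $x_{(0)}$. Draw $W^{(1)},\dots,W^{(n)}$ independently, each conditioned on $\mathcal G$, and set
$$f_i(x):=-\tfrac12q_{\bar W^{(i)}}(x_{(i)})+\frac{\|x_{(0)}\|^2}{2nk}.$$
These are convex quadratics with $L=21k$ and $\mu=1/(nk)$, so $L/\mu\le\kappa$. A query to $f_i$ can be simulated with one product with $W^{(i)}$. Condition (8) implies
$$\sum_iq_{\bar W^{(i)}}(\hat x_{(i)})\ge\frac12\sum_i\operatorname{opt}(W^{(i)})\ge\frac n{48}.\tag{15}$$

Append to the algorithm one query to each component at $\hat x$. Let $\gamma^{(i)}$ be the quantity in Lemma B.1 for the first $t$ queries to component $i$. Treating the other blocks as part of the algorithm's randomness, (14) gives $\mathbb E\gamma^{(i)}\le1/300$.

If component $i$ originally received fewer than $t$ queries, its term on the left of (15) is at most $\gamma^{(i)}$, because $q_{\bar W}\le q_W$. There are at most $Q/t$ other components, and each contributes at most 4. So success implies
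$$\sum_i\gamma^{(i)}+\frac{4Q}t\ge\frac n{48}.$$
If $Q\le nt/1200$, the left side has mean at most $n/150$. By Markov's inequality, the success probability is then at most $48/150<2/3$. Hence $Q>nt/1200=\Omega(nk)=\Omega(\min\{d,\sqrt{n\kappa}\})$. ∎

### B.3 Proof of Theorem 4.4

Take $k=d$, and draw $W$ conditioned on $\mathcal G$. Independently, draw a uniform index $i^*$ and standard Gaussian elements $\Gamma_1,\dots,\Gamma_n$ of the space of symmetric matrices. For $\beta>0$, put
$$Z_i:=\beta\Big(\Gamma_i-\frac1n\sum_j\Gamma_j\Big),\qquad f_i(x):=\tfrac12x^\top\big(Z_i+n\mathbf 1\{i=i^*\}\bar W\big)x-\mathbf e^\top x .$$
Then $f=-\frac12q_{\bar W}$, whose Hessian has condition number at most $21d^2$.

Compare this with the instance whose component Hessians are $Z_i+\bar W$. Given $W$ and $i^*$, both tuples of Hessians are isotropic Gaussians of variance $\beta^2$ on the same affine space. The distance between their means is bounded independently of $W$, $i^*$ and $\beta$. For large $\beta$, their total variation distance is therefore at most $0.01$.

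In the comparison instance, the run of the algorithm is independent of $i^*$. So in the original instance, an algorithm with $Q$ queries makes $t$ or more queries to $i^*$ with probability at most $Q/(nt)+0.01$.

In the original instance, $i^*$ and the $Z_i$ are independent of $W$, and only queries to $i^*$ involve $W$. Append one query to $i^*$ at $\hat x$. If the algorithm succeeds with fewer than $t$ queries to $i^*$, then $\gamma_t\ge1/48$. By (14), this has probability at most $0.16$.

Thus $2/3\le Q/(nt)+0.17$, and $Q\ge nt/3=\Omega(nd)$. ∎

## C Proof for ACCELERATED-ROULETTE-NEWTON (Section 5)

By Theorem 3.3 and a union bound, with probability at least $0.95$ none of the first $10^6T$ calls to Algorithm 1 fails. We work on this event and show that no further calls occur.

### C.1 An exact outer step

Since $k^{5/2}\le MRa_k\le\frac72k^{5/2}$,
$$\frac{2k^2}{25}\le w_k\lambda_k\le k^2,\qquad a_k\lambda_k\le k,\qquad\lambda_k\le MR,\qquad r_k\ge\frac R{25k^{3/2}}.\tag{16}$$
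We use the Lyapunov function
$$\Phi^k:=w_k\big(f(x^k)-f(x^*)\big)+\tfrac12\|v^k-x^*\|^2,$$
which satisfies $\Phi^0\le R^2/2$. Assume inductively that $\Phi^{k-1}\le R^2$.

Let $p$ be the global minimizer of $g$ at step $k$, and put $\Delta_k:=\|p-y^k\|$. Then $u:=\nabla f(p)=\lambda_k(y^k-p)$. Let $\bar v:=v^{k-1}-a_ku$. By convexity and the definition of $y^k$,
$$w_kf(p)-w_{k-1}f(x^{k-1})-a_kf(x^*)\le\langle u,\ w_kp-w_{k-1}x^{k-1}-a_kx^*\rangle=-w_k\lambda_k\Delta_k^2+a_k\langle u,v^{k-1}-x^*\rangle .$$
Expanding $\|\bar v-x^*\|^2$ and using $a_k^2\lambda_k=w_k$, we obtain
$$w_k\big(f(p)-f(x^*)\big)+\tfrac12\|\bar v-x^*\|^2+\tfrac12w_k\lambda_k\Delta_k^2\le\Phi^{k-1}.\tag{17}$$
In particular, $\Delta_k\le5R/k$ and $\|\bar v-x^*\|\le\sqrt2R$.

### C.2 The inner loop

Consider one execution of steps 2–4, and let $z$ minimize $g$ on the current ball. By convexity, $g(c)-g(z)\le r_k\|\nabla g(c)\|$. Lemma 2.1 and the number of steps give
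$$g(x)-g(z)\le r_kM\theta^2=\lambda_k\theta^2/2 .$$
Strong convexity then gives $\|x-z\|\le\theta$, and (16) gives $\theta\le r_k/4$.

If $\|x-c\|\le r_k/2$, then $z$ is interior to the ball, so $z=p$.

Otherwise $\|z-c\|\ge r_k/4$. The optimality condition on the ball is $\nabla g(z)=\eta(c-z)$ for some $\eta\ge0$. If $\eta=0$, then $z=p$. If $\eta>0$, we use $\langle\nabla g(z),z-p\rangle\ge0$. In both cases $\langle c-z,z-p\rangle\ge0$, so
$$\|z-p\|^2\le\|c-p\|^2-r_k^2/16 .$$
By (16) and $\Delta_k\le5R/k$, we have $2\theta\Delta_k+\theta^2\le r_k^2/32$. Thus, provided $\|c-p\|\le\Delta_k$,
$$\|x-p\|^2\le\|c-p\|^2-r_k^2/32 .$$

The proviso holds for the first center $c=y^k$, and the last inequality preserves it. The loop therefore ends after at most $1+32\Delta_k^2/r_k^2$ calls, with
$$g(x^k)-g(p)\le\lambda_k\theta^2/2,\qquad\|x^k-p\|\le\theta .\tag{18}$$

### C.3 Proof of Theorem 5.1

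*Accuracy.* From (18) and $\|x^k-y^k\|^2\ge\Delta_k^2-2\theta\Delta_k$, we get
$$f(x^k)-f(p)\le\lambda_k\big(\theta^2/2+\theta\Delta_k\big).$$
Also $\|v^k-\bar v\|\le k\theta$. Substituting these bounds into (17) and using (16),
$$\Phi^k+\frac{k^2\Delta_k^2}{25}\le\Phi^{k-1}+k^2\theta^2+7k\theta R\le\Phi^{k-1}+\frac{R^2}{2T}.$$
Summing from the start gives $\Phi^k\le R^2$, which closes the induction. It also gives $\sum_kk^2\Delta_k^2\le25R^2$. Hence
$$f(x^T)-f(x^*)\le R^2/w_T=MR^3/T^{7/2}\le\varepsilon .$$

*Cost of learning.* By (16), the number of calls to Algorithm 1 is at most
$$\sum_{k\le T}\Big(1+\frac{20000\,k^3\Delta_k^2}{R^2}\Big)\le T+5\cdot10^5\,T<10^6T .$$
By Theorem 3.3 and Markov's inequality, the first $10^6T$ calls use $O(T(n\ell+d\ell^4))$ queries in total, except with probability $0.05$.

*Cost of the steps (2).* The update of $v^k$ gives $x^k=(w_{k-1}x^{k-1}+a_kv^k)/w_k$. All $x^k$ and $y^k$ are therefore convex combinations of the points $v^j$, and lie within $\sqrt2R$ of $x^*$.

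It follows that every center $c$ lies within $5R$ of the corresponding $p$, and both lie within $12R$ of $x^*$. Consequently,
$$\|\nabla g(c)\|\le5R\big(\|\nabla^2f(x^*)\|+13MR\big).$$
Each execution of step 3 thus takes $O\big(\log T+\log(2+\|\nabla^2f(x^*)\|/(MR))\big)$ passes. Adding the two costs proves the theorem. ∎
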